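# Ellipsoid Conditioning and the Limits of Certified Kernel Subset Refitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Refitting kernel ridge regression on a subset of the responses can incur more worst-case error than the minimax decoder for a given response ellipsoid. Tests on one or two responses are known to decide whether this excess vanishes for all subsets and queries. This paper determines, up to a logarithm, how tightly a nonzero excess can be certified in polynomial time. Let $\kappa$ be the condition number of the matrix defining the ellipsoid. A closed-form certificate overestimates the worst inefficiency by a factor of at most $9\sqrt\kappa$, independently of the sample size, kernel and ridge. For every large fixed bound $\kappa$, achieving a factor $c\sqrt\kappa/\ln\kappa$ is NP-hard, where $c>0$ is an absolute constant. When $\kappa$ may grow, saving any positive power of $\ln\kappa$ is NP-hard. The classical Kantorovich bound is also NP-hard to improve, even when only the ridge parameter is misspecified.

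## 1 Introduction

Kernel ridge regression (KRR) refitted on retained responses is one decoder among many, and it need not be the best. For responses in an ellipsoid with shape matrix $W$, Song (2026) shows that singleton and pair tests decide whether refitting is minimax for every subset and query. That work also bounds the largest ratio $\iota$ of refitting error to minimax error, and shows that unsigned local information cannot bound it tightly. The question here is how far such bounds can be improved when $W$ is completely known.

The answer is stated for the *inefficiency* $s=\sqrt{1-\iota^{-2}}$ and the condition number $\kappa$ of $W$. Section 4 gives an explicit number $h$ with

$$
s\le\min\{1,h\}\le 9\sqrt\kappa\,s .
$$

The earlier bounds compare $W$ with a shape for which refitting is exactly minimax. They can overestimate $s$ by an unbounded factor with two responses and $\kappa=2$.

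Section 5 shows that the exponent $1/2$ is optimal unless P = NP. For every large constant bound on $\kappa$, the factor $\sqrt\kappa$ is necessary up to a logarithm.

Section 6 treats $W=K+\mu I$, where the kernel is correct and only the ridge is wrong. It is NP-hard to distinguish instances where every refit is almost minimax from instances where some refit almost attains the Kantorovich bound. The same construction excludes the factor $\sqrt\kappa/(\ln\kappa)^\eta$ for every $\eta>0$. It also gives an example in which exactly one of the $2^n$ subsets is far from minimax.

All results concern guarantees that hold simultaneously over subsets. A single given subset can be checked in polynomial time.

## 2 Related Work

The refitting model, the defect matrix $H$ of Section 4 and the exact characterization are due to Song (2026). The minimax radius is classical optimal recovery (Micchelli and Rivlin, 1977). Kantorovich-type bounds for projection in a wrong inner product appear in Cleveland (1971), and Song (2026, Section 6) gives the sharp form for refitting. That sharpness concerns an extremal instance; Section 6 concerns recognizing instances that are far from extremal. Kirchner and Bolin (2022) characterize asymptotic efficiency of misspecified kriging, rather than efficiency over all subsets of a finite design.

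Lemma 1 applies the standard relation between oblique projectors and principal angles (Szyld, 2006). Theorem 2 resembles distance estimates for diagonal operator algebras (Rosenoer, 1982). Transferring those estimates to a nonorthogonal basis by similarity costs a factor $\kappa$. The factor $\sqrt\kappa$ here comes from the determinantal expectation formula of Mutný et al. (2020).

Khachiyan (1995) and Tunçel (1999) prove exponential inapproximability of condition measures defined over all submatrices. Section 6 borrows their idea of perturbing a hidden singular submatrix. It applies that idea to an incidence matrix with one added row, which represents a lift matroid (Zaslavsky, 1991), so that $\kappa$ can stay polynomial.

Hardness at constant $\kappa$ uses a different mechanism. Section 5 starts from the set-splitting gap of Håstad (2001). Its use of two terminals per set follows reductions for disjoint connected subgraphs (van 't Hof et al., 2009), and its exponential weights resemble those of Combes and Thomas (1973).

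## 3 Problem Setup and Certificate Loss

Let $K\succeq0$ and $W\succ0$ be $n\times n$, let $\lambda>0$, and put

$$
G=K+\lambda I,\qquad \mathcal E_W=\{W^{1/2}\xi:\|\xi\|\le1\},\qquad \kappa=\lambda_{\max}(W)/\lambda_{\min}(W).
$$

Unmarked norms are Euclidean or operator norms, and $\|x\|_W^2=x^\top Wx$. For $S\subseteq[n]$, write $T=[n]\setminus S$. Let $\mathbb R^S$ be the vectors supported on $S$, and let $E_S$ consist of the columns of $I$ indexed by $S$.

A query matrix $C$ has reference prediction $Ay$, where $A=CG^{-1}$. The refit on $S$ predicts $CE_SG_{SS}^{-1}y_S$. Its worst-case error over $y\in\mathcal E_W$, and the smallest worst-case error of any function of $y_S$, are respectively

$$
\mathcal R(C,S)=\|(A-CE_SG_{SS}^{-1}E_S^\top)W^{1/2}\|,\qquad
\mathfrak r(C,S)=\|(I-P_S)W^{1/2}A^\top\|.
$$

Here $P_S$ is the orthogonal projector onto $W^{1/2}\mathbb R^S$ (Song, 2026, Section 4.1).

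The *inflation* $\iota_S$ is the least number $\ge1$ such that $\mathcal R(C,S)\le\iota_S\,\mathfrak r(C,S)$ for all $C$. Put

$$
s_S=\sqrt{1-\iota_S^{-2}},\qquad \iota=\max_S\iota_S,\qquad s=\max_S s_S.
$$

Thus $s^2$ is the largest fraction of squared refitting error that another decoder can remove. Empty and full retention have $s_S=0$.

If $K\succ0$, every $C$ is realizable by kernel queries, and all hard instances below have $K\succ0$. For singular $K$, upper bounds on $s$ still cover all realizable queries.

### 3.1 What a Certificate May Know

A *certificate* reads all of $K,\lambda,W$ and returns a number $B\ge s$. When $B<1$, it proves $\iota\le(1-B^2)^{-1/2}$, which is the form of the bounds in Song (2026, Section 4.5). It has *loss* $f$ if always $B\le fs$. Complexity statements refer to rational inputs written in binary.

### 3.2 Inefficiency as an Angle

For a positive diagonal matrix $D$, put

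$$
Y=W^{-1}GD,\qquad V=W^{1/2},\qquad U=VY.
$$

Let $Q_S$ be the orthogonal projector onto $U\mathbb R^S$. It does not depend on $D$.

**Lemma 1 (Angle formulas).** *For $1\le|S|<n$, one has $s_S=\|(I-Q_S)P_S\|=\|(I-P_S)Q_S\|$. Equivalently, with maxima over nonzero vectors,*

$$
s_S=\max_{x\in\mathbb R^S}\min_{x'\in\mathbb R^S}\frac{\|x-Yx'\|_W}{\|x\|_W}
=\max_{x\in\mathbb R^S,\;z\in\mathbb R^T}\frac{|z^\top Yx|}{\|z\|_{W^{-1}}\|Yx\|_W}.
\tag{1}
$$

*Proof.* The matrix $\Pi=I-VE_SG_{SS}^{-1}E_S^\top GV^{-1}$ is the oblique projector with kernel $V\mathbb R^S$ and range $(U\mathbb R^S)^\perp$. Since $(I-P_S)\Pi=I-P_S$,

$$
\mathcal R(C,S)=\|\Pi VA^\top\|,\qquad \mathfrak r(C,S)=\|(I-P_S)\Pi VA^\top\|.
$$

Hence $\iota_S^{-1}$ is the minimum of $\|(I-P_S)\xi\|$ over unit vectors $\xi\perp U\mathbb R^S$, and a single query row attains it. Pythagoras gives $s_S=\|P_S(I-Q_S)\|$. The two subspaces have equal dimension, so both stated norms equal the sine of their largest principal angle. Substituting $U=VY$ and $(V\mathbb R^S)^\perp=V^{-1}\mathbb R^T$ gives (1). ∎

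## 4 A Dimension-Free Certificate

The proof uses two published facts. Let $\Gamma\succ0$ and $\beta>0$, and draw $S$ with probability proportional to $\det(\Gamma_{SS}/\beta^2)$. Put $M=\Gamma(\beta^2I+\Gamma)^{-1}$. First, the indicator vector of $S$ has means $M_{ii}$ and covariance $\operatorname{diag}(M)-M\circ M$, where $\circ$ is the entrywise product (Kulesza and Taskar, 2012). Second, by Mutný et al. (2020, Theorem 1),

$$
\mathbb E\,[E_S\Gamma_{SS}^{-1}E_S^\top]=(\beta^2I+\Gamma)^{-1}.
\tag{2}
$$

**Theorem 2 (The normalized defect has loss $O(\sqrt\kappa)$).** *Put*

$$
D=\operatorname{diag}(W_{ii}/G_{ii}),\qquad H=W-DG,\qquad h=\|W^{-1/2}HW^{-1/2}\|.
$$

*Then*

$$
\frac{2h}{9(\sqrt\kappa+h)}\le s\le h.
\tag{3}
$$

*In particular, $\min\{1,h\}$ is a certificate with loss $9\sqrt\kappa$.*

*Proof.* Put $F=U-V=-W^{-1/2}H^\top$, so that $h=\|FV^{-1}\|$. For $b\in\mathbb R^S$, the identity $(I-Q_S)Ub=0$ gives

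$$
(I-Q_S)Fb=-(I-Q_S)Vb.
$$

The left side has norm at most $h\|Vb\|$, so Lemma 1 gives $s\le h$. Bounding the right side instead gives

$$
\|(I-Q_S)Fb\|\le s\|Vb\|\qquad(b\in\mathbb R^S).
\tag{4}
$$

Let $f_i,u_i,v_i$ be the columns of $F,U,V$. Since $v_i^\top f_i=-H_{ii}=0$, one has $f_i=(I-P_{\{i\}})u_i$. Therefore

$$
\|f_i\|\le s\|u_i\|,\qquad \|v_i\|\le\|u_i\|.
\tag{5}
$$

Draw $S$ as above with $\Gamma=U^\top U$ and $\beta=\|U\|$. From $\Gamma\preceq\beta^2I$ and (2),

$$
M_{ii}\ge\frac{\|u_i\|^2}{2\beta^2},\qquad
\mathbb E\,Q_S=U(\beta^2I+U^\top U)^{-1}U^\top\preceq\tfrac12I.
\tag{6}
$$

Choose a unit vector $a$ with $\|Fa\|=\|F\|$, and define $b\in\mathbb R^S$ by $b_i=a_i/M_{ii}$ for $i\in S$. Then $\mathbb Eb=a$. The Schur product theorem gives $M\circ M\succeq0$, so $\operatorname{Cov}(b)\preceq\operatorname{diag}(a_i^2/M_{ii})$. By (5) and (6),

$$
\mathbb E\|F(a-b)\|^2\le2s^2\beta^2,\qquad
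\mathbb E\|Vb\|^2\le\|V\|^2+2\beta^2.
$$

Inequality (4) implies $\|(I-Q_S)Fa\|\le\|F(a-b)\|+s\|Vb\|$. Take root mean squares, and use (6) and $\beta\le\|V\|+\|F\|$:

$$
\frac{\|F\|}{\sqrt2}\le s(\sqrt2+\sqrt3)(\|V\|+\|F\|).
$$

Now $2+\sqrt6<9/2$ and $\|F\|/\|V\|\ge h/\sqrt\kappa$ prove (3). The left side of (3) increases with $h$, so it is at least $\min\{1,h\}/(9\sqrt\kappa)$. ∎

*Comparison with compatible shapes.* Song (2026, Section 4.5) considers

$$
K=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad \lambda=1,\qquad W=\operatorname{diag}(2,4),\qquad 0<t<1.
$$

Refitting is exactly minimax only for the shapes $W_0=cG$. The diagonal entries force $\|W_0^{-1/2}(W-W_0)W_0^{-1/2}\|\ge1/3$ for every $c>0$, and each certificate in that section is at least this distance. In contrast, $h=t/\sqrt2$. Thus the earlier certificates have unbounded loss at $\kappa=2$. Weak graph connections matter for the distance to a compatible shape, but they need not enter a bound on inflation.

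## 5 Hardness at a Fixed Condition Number

A red–blue coloring *splits* a set if the set contains both colors. For every $\epsilon>0$, Håstad (2001) proves that it is NP-hard to distinguish families of four-element sets that can all be split from families in which every coloring splits at most a fraction $7/8+\epsilon$. Fix this fraction at $0.88$, and call the two cases *splittable* and *unsplittable*.

Repeating all sets equally often makes their number a square, $m=k^2$. Discard elements that belong to no set.

The construction chains $\ell$ copies of the family. A splitting coloring lets a signal cross the whole chain, whereas in the unsplittable case every choice of retained coordinates damps the signal in each copy. The ratio of $G$ to $W$ drifts slowly along the chain, so refitting is inefficient only when a signal travels far.

### 5.1 A Chain of Set-Splitting Cells

A *cell* is a directed multigraph. It has a vertex for each element $v$, two *terminals* $c^+,c^-$ for each set $c$, a *hub*, and a *ground*. Each incidence $v\in c$ contributes four edges leaving $v$, one to each of $c^+$, $c^-$, the hub and the ground. Terminals have degree $4$, and the hub has degree $4m$.

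Take cells $j=1,\ldots,\ell$. The response coordinates of cell $j$ are its $16m$ edges and two further coordinates $d_j,g_j$. Its feature coordinates are its vertices other than the ground.

For a feature vector $w$, define the potential $\pi(a)=2w_a/\sqrt{\deg a}$, with $\pi=0$ at each ground. Let $q_j$ be the entry of $w$ at hub $j$, whose potential is $q_j/k$, and put $q_0=0$. Within cell $j$, put

$$
\tau_j=\frac1k\sum_c\bigl(\pi(c^+)-\pi(c^-)\bigr).
$$

Define the feature matrix $\Phi$ through its transpose:

$$
(\Phi^\top w)_{v\to a}=\pi(a)-\pi(v),\qquad
(\Phi^\top w)_{d_j}=\tau_j-q_{j-1},\qquad
(\Phi^\top w)_{g_j}=q_j.
\tag{7}
$$

The edges contribute at most $2\sum_a\deg(a)\pi(a)^2=8\|w\|^2$ to $\|\Phi^\top w\|^2$. The other coordinates contribute at most $2\sum_j\tau_j^2+3\sum_jq_j^2\le4\|w\|^2$. Hence $\|\Phi\|^2\le12$.

Let $\Psi$ be the part of $\Phi$ joining different cells. Its only nonzero entries are $-1$ in the positions $(\text{hub }j,d_{j+1})$, so $\|\Psi\|\le1$.

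Put $\theta=1/(2\ell)$. Let the diagonal matrices $D_1$ and $D_2$ equal $(1+\theta)^{\ell-j}$ on the response and feature coordinates of cell $j$, respectively. The instance is

$$
W=I+\ell^2\Phi^\top\Phi,\qquad G=D_1+\ell^2\Phi^\top D_2\Phi,\qquad
\lambda=\tfrac12,\qquad K=G-\lambda I.
\tag{8}
$$

Products of entries in the same row of $\Phi$ are rational, so the instance is rational. All diagonal weights lie in $[1,2]$. Thus $W\preceq G\preceq2W$, $K\succ0$ and $\kappa\le13\ell^2$.

Use $D=D_1^{-1}$ in Lemma 1. Since $D_2\Phi D_1^{-1}=\Phi+\theta\Psi$ and $\|\ell W^{-1/2}\Phi^\top\|\le1$,

$$
Y=I+\theta\ell^2W^{-1}\Phi^\top\Psi,\qquad
\|(Y-I)x\|_W\le\tfrac12\|x\|_W.
\tag{9}
$$

### 5.2 Damping Within One Cell

For a vector $x$ on the response coordinates and a feature vector $w$, put $p_j=x_{d_j}$, $p_{\ell+1}=0$ and $J_j=q_jp_{j+1}$. Then $J_0=J_\ell=0$ and $w^\top\Psi x=-\sum_jJ_j$. Writing a superscript $(j)$ for restriction to cell $j$, define

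$$
\Delta_j=\sum_{i\in\text{cell }j}|x_i(\Phi^\top w)_i|+\|w^{(j)}\|\,\|(\Phi x)^{(j)}\|.
$$

**Lemma 3 (Conservation and damping).** *For all $x,w$ and $1\le j\le\ell$, one has $|J_j-J_{j-1}|\le\Delta_j$. If the family is unsplittable, then also*

$$
|q_{j-1}|\le0.96\,|q_j|\qquad\text{or}\qquad |J_{j-1}|\le48\Delta_j.
\tag{10}
$$

*Proof.* The terms internal to cell $j$ cancel in the identity

$$
w^\top\Phi x^{(j)}-(w^{(j)})^\top\Phi x=J_j-J_{j-1}.
$$

This proves the first claim.

For the second, work in cell $j$. Let $\bar\pi$ be $\pi$ clipped to the interval with endpoints $0$ and $q_j/k$, and put $\hat\pi=\pi-\bar\pi$. Both are 1-Lipschitz functions of $\pi$ that fix zero. Split $\tau_j=\bar\tau+\hat\tau$ accordingly.

Let $\hat w$ have potential $\hat\pi$ in cell $j$ and vanish elsewhere. It vanishes at every hub, and $\|\hat w\|\le\|w^{(j)}\|$. By (7),

$$
\hat w^\top\Phi x=p_j\hat\tau+\sum_{v\to a}x_{v\to a}\bigl(\hat\pi(a)-\hat\pi(v)\bigr).
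$$

Hence $|p_j\hat\tau|\le\Delta_j$.

For a terminal $a=c^\pm$, put $\epsilon_a=\min_{v\in c}|\bar\pi(a)-\bar\pi(v)|$, which is at most $|q_j|/k$. The row of this terminal reads $(\Phi x)_a=\sum_{v\in c}x_{v\to a}\pm p_j/k$. Therefore

$$
\frac{|p_j|\epsilon_a}{k}\le\sum_{v\in c}|x_{v\to a}|\,|\pi(a)-\pi(v)|+\frac{|q_j|}{k}|(\Phi x)_a|.
$$

Summing over the $2k^2$ terminals and applying Cauchy–Schwarz gives $|p_j|\sum_a\epsilon_a/k\le2\Delta_j$.

Every threshold on $\bar\pi$ defines a coloring, which splits at most $0.88m$ sets. Integrating over thresholds gives

$$
\sum_c\Bigl(\max_{v\in c}\bar\pi(v)-\min_{v\in c}\bar\pi(v)\Bigr)\le0.88\,m\,\frac{|q_j|}{k}.
$$

The difference $|\bar\pi(c^+)-\bar\pi(c^-)|$ exceeds the summand for $c$ by at most $\epsilon_{c^+}+\epsilon_{c^-}$. Thus $|p_j\bar\tau|\le0.88|p_jq_j|+2\Delta_j$.

Finally, $|p_j(\tau_j-q_{j-1})|\le\Delta_j$ by definition. Together these bounds give

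$$
|J_{j-1}|=|p_jq_{j-1}|\le0.88|p_jq_j|+4\Delta_j.
$$

If the first alternative in (10) fails, then $0.88|p_jq_j|\le\frac{11}{12}|J_{j-1}|$, and the second follows. ∎

### 5.3 From One Cell to All Subsets

**Theorem 4 (A gap of order $\sqrt\kappa/\ln\kappa$).** *Let $\ell\ge60$. Instance (8) has $\kappa\le13\ell^2$ and satisfies*

$$
s\ge\frac1{144}\quad\text{if the family is splittable},\qquad
s\le\frac{1250\ln\ell}{\ell}\quad\text{if it is unsplittable}.
$$

*Consequently there is an absolute constant $c>0$ with the following property. For every sufficiently large fixed $\kappa_0$, no polynomial-time certificate has loss $c\sqrt{\kappa_0}/\ln\kappa_0$ on instances with $\kappa\le\kappa_0$, unless* P = NP.

*Proof.* Suppose first that the family is unsplittable. Fix any $S$, and take $x\in\mathbb R^S$ and $z\in\mathbb R^T$ with $\|x\|_W=\|z\|_{W^{-1}}=1$. Put $r=W^{-1}z$ and $w=\ell^2\Phi r$. Then

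$$
z=r+\Phi^\top w,\qquad \|r\|^2+\|w\|^2/\ell^2=1,\qquad \|x\|^2+\ell^2\|\Phi x\|^2=1.
$$

On $S$ one has $\Phi^\top w=-r$. Cauchy–Schwarz therefore gives

$$
\sum_j\Delta_j\le\|x\|\|r\|+\|w\|\|\Phi x\|\le1.
\tag{11}
$$

Put $L=\lceil25\ln\ell\rceil$, so that $0.96^L\le1/\ell$, and set $q_i=\Delta_i=0$ for $i>\ell$. For $1\le j<\ell$,

$$
|J_j|\le48\sum_{i=j+1}^{j+L}\Delta_i+\frac{|p_{j+1}q_{j+L}|}{\ell}.
\tag{12}
$$

Indeed, if $j+L>\ell$, telescope the first claim of Lemma 3 to $J_\ell=0$. If some cell $i$ with $j<i\le j+L$ satisfies $|J_{i-1}|\le48\Delta_i$, telescope to $J_{i-1}$. In the remaining case, the first alternative in (10) holds $L$ times in succession, so $|q_j|\le|q_{j+L}|/\ell$.

Summing (12) and using (11) gives

$$
\sum_j|J_j|\le48L+\|x\|\|w\|/\ell\le48L+1.
$$

Since $z^\top x=0$, (9) gives $z^\top Yx=\theta w^\top\Psi x$ and $\|Yx\|_W\ge1/2$. By (1),

$$
s_S\le2\theta(48L+1)\le\frac{1250\ln\ell}{\ell}.
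$$

Now suppose a coloring splits every set. Choose a red element $v_c^+$ and a blue element $v_c^-$ in each $c$. Let $S$ contain every $d_j$ and, in every cell, the following four edges of these two incidences:

$$
v_c^+\to c^+,\qquad v_c^+\to\text{hub},\qquad v_c^-\to c^-,\qquad v_c^-\to\text{ground}.
$$

Define $x\in\mathbb R^S$ by $p_j=\ell+1-j$, with respective edge values $-p_j/k$, $p_j/k$, $p_j/k$, $-p_j/k$ in cell $j$. Then $\Phi x$ vanishes at elements and terminals, and equals $p_j-p_{j+1}=1$ at each hub. Hence

$$
\|x\|_W^2=5\sum_jp_j^2+\ell^3\le6\ell^3.
$$

In cell $j$, let $w$ have potential $j/k$ at the hub, the terminals $c^+$ and the red elements, and potential zero elsewhere. Then $q_j=\tau_j=j$. Each set has at most three red elements, so $\|w^{(j)}\|^2\le5j^2$.

The vector $\Phi^\top w$ vanishes on retained edges and equals one at each $d_j$. Thus, with $r=\sum_je_{d_j}$, the vector $z=\Phi^\top w-r$ lies in $\mathbb R^T$. For any $\xi$, Cauchy–Schwarz bounds $\xi^\top z=(\Phi\xi)^\top w-\xi^\top r$ by $\|\xi\|_W(\|w\|^2/\ell^2+\|r\|^2)^{1/2}$. Therefore $\|z\|_{W^{-1}}^2\le6\ell$.

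Put $\tilde x=\sum_jp_{j+1}e_{g_j}$. Then $\Psi x=-\Phi\tilde x$, so $(Y-I)x=-\theta(\tilde x-W^{-1}\tilde x)$. Moreover,

$$
z^\top\tilde x=\sum_jj(\ell-j)=\frac{\ell^3-\ell}{6},\qquad
|z^\top W^{-1}\tilde x|\le\|z\|_{W^{-1}}\|\tilde x\|\le\sqrt6\,\ell^2.
$$

For $\ell\ge60$, these give $|z^\top Yx|\ge\theta\ell^3/8=\ell^2/16$. By (9), the denominator in (1) is at most $9\ell^2$. Hence $s_S\ge1/144$.

A certificate with loss below $\ell/(180000\ln\ell)$ separates the two cases. Taking $\ell=\lfloor\sqrt{\kappa_0/13}\rfloor$ proves the last assertion. ∎

## 6 A Misspecified Ridge and the Kantorovich Bound

If $G\preceq W\preceq tG$, the Kantorovich bound (Song, 2026, Section 6) gives

$$
\iota\le\frac{1+t}{2\sqrt t}.
\tag{13}
$$

This section shows that (13) is hard to improve even when the true inflation is almost one.

### 6.1 A Hidden Small Eigenvalue

Take a directed graph on $\{0,\ldots,N\}$, $N\ge2$, with at least $N$ arcs and no loops or repeated arcs. Deciding whether it has a Hamiltonian path from $0$ to $N$ is NP-complete (Garey and Johnson, 1979).

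For $0<\epsilon\le1$, let $\Phi$ now have one column for each arc $(u,v)$ and two special columns:

$$
\phi_{(u,v)}=(e_v-e_u,\,1),\qquad
\phi_\diamond=\Bigl(\frac{e_N-e_0}{N+\epsilon},\,1\Bigr),\qquad
\phi_*=(0,\,1).
$$

Thus $K_0=\Phi^\top\Phi$ is a linear kernel with a constant term. Its size satisfies $N+2\le n\le2N^2$. It has rank at most $N+1<n$, and $1\le\|K_0\|\le3n$.

Call a set *Hamiltonian* if it consists of $\diamond$ and the arcs of a Hamiltonian path from $0$ to $N$. Put $\sigma_0=1/(64N^5)$.

**Lemma 5 (Spectral separation).** *Suppose $\epsilon^2\le\sigma_0$.*

1. *If $S$ contains no Hamiltonian set, every positive eigenvalue of $(K_0)_{SS}$ is at least $\sigma_0$.*
2. *If $S$ is Hamiltonian, its columns form a basis of the range of $\Phi$. The smallest eigenvalue $\sigma_1$ of $(K_0)_{SS}$ depends only on $N$ and $\epsilon$, and $\epsilon^2\sigma_0\le\sigma_1\le\epsilon^2$. All other eigenvalues are at least $\sigma_0$. A unit eigenvector $\psi_1$ of $\Phi_S\Phi_S^\top$ for $\sigma_1$ satisfies $(\psi_1^\top\phi_*)^2\ge\sigma_0$.*

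*Proof.* First consider a set of independent columns. Multiply $\phi_\diamond$ by $N+\epsilon$. The matrix becomes an incidence matrix with an additional row of *gains*. Arcs have gain one, $*$ is a loop of gain one, and $\diamond$ is an edge $0\to N$ of gain $N+\epsilon$.

Independence allows at most one cycle in the underlying multigraph, and that cycle has nonzero signed gain. A cycle avoiding $\diamond$ has integer gain. A cycle through $\diamond$ has gain $\pm(N+\epsilon-f)$, where $f$ counts forward minus backward arcs along a simple path from $0$ to $N$. Here $f\le N-1$ unless the cycle is a Hamiltonian set. Put $\gamma=\epsilon$ in that exceptional case and $\gamma=1$ otherwise. Then the cycle, if present, has absolute gain at least $\gamma$.

Let a coefficient vector $b$ have an image of norm one. Write $b=b'+\zeta z$, where $z$ is the signed indicator of the cycle and $b'$ is supported on a forest. Take $\zeta=0$ if there is no cycle.

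Up to sign, each entry of $b'$ is the sum of the incidence image over one side of a cut. Hence $\|b'\|_\infty\le\sqrt{N+1}$. The forest has total gain at most $2N$, so the gain row gives $\gamma|\zeta|\le1+2N\sqrt{N+1}$. It follows that $\|b\|_\infty\le4N^{3/2}/\gamma$.

There are at most $N+1$ columns. After undoing the scaling, the coefficient vector has norm at most

$$
\sqrt{N+(N+1)^2}\,\|b\|_\infty\le8N^{5/2}/\gamma.
$$

The Gram matrix of these columns therefore has all eigenvalues at least $\gamma^2\sigma_0$.

For a general $S$, choose a maximal independent subset $S'$. The matrices $\Phi_S\Phi_S^\top\succeq\Phi_{S'}\Phi_{S'}^\top$ have the same range, which proves part 1.

A Hamiltonian set has $N+1$ independent columns, and in path order its Gram matrix depends only on $N$ and $\epsilon$. The estimate above gives $\sigma_1\ge\epsilon^2\sigma_0$. Deleting $\diamond$ and interlacing shows that the other eigenvalues are at least $\sigma_0$.

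The vector $a=(1,\ldots,1,-N-\epsilon)$ satisfies $\Phi_Sa=-\epsilon\phi_*$, so $\sigma_1\le\epsilon^2/\|a\|^2<\epsilon^2$. Expanding in the positive eigenpairs $(\sigma_i,\psi_i)$ of $\Phi_S\Phi_S^\top$ gives

$$
\frac2{\epsilon^2}\le\frac{\|a\|^2}{\epsilon^2}
=\sum_{i\ge1}\frac{(\psi_i^\top\phi_*)^2}{\sigma_i}
\le\frac{(\psi_1^\top\phi_*)^2}{\sigma_1}+\frac1{\sigma_0}.
$$

Hence $(\psi_1^\top\phi_*)^2\ge\sigma_1/\epsilon^2\ge\sigma_0$. ∎

### 6.2 Placing the Ridge at the Hidden Eigenvalue

**Theorem 6 (Almost minimax or almost extremal).** *Given the graph and rationals $t>1$ and $0<\delta<1$, one can construct in polynomial time $K\succ0$, $\lambda>0$ and $W=K+\mu I$ with*

$$
G\preceq W\preceq tG,\qquad \delta^{-2}\le\kappa\le2^{33}N^{21}\delta^{-2},
$$

*such that the following hold.*

1. *If $S$ contains no Hamiltonian set, then $s_S\le\min\{\delta,\;23N^{7/2}/\sqrt\kappa\}$.*
2. *If $S$ is Hamiltonian, then*
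$$
\mathcal R(C,S)\ge(1-\delta)\frac{1+t}{2\sqrt t}\,\mathfrak r(C,S)>0,
$$
*both for the training queries $C=K$ and for the single query $C=e_*^\top K$.*

*Proof.* Put $\epsilon=\delta\sigma_0/(16n\lceil\sqrt t\rceil)$. The number $\sigma_1$ can be computed from the path $0\to1\to\cdots\to N$, whether or not the input graph contains it. Bisection with exact definiteness tests finds in polynomial time a rational $\alpha$ with

$$
(1-\delta/4)\alpha\le\sigma_1\le\alpha.
$$

Set $\omega=t\alpha$, $\lambda=\alpha/2$, $K=K_0+\lambda I$ and $\mu=\omega-\lambda$. Then

$$
G=K_0+\alpha I,\qquad W=K_0+\omega I,\qquad
\frac{\delta^2\sigma_0^3}{1024n^2}\le\omega\le\frac{\delta^2\sigma_0^2}{128n^2}.
\tag{14}
$$

In particular $G\preceq W\preceq tG$. Since $K_0$ is singular, $1/\omega\le\kappa\le4n/\omega$, which gives the stated range of $\kappa$.

For part 1, use $Y=W^{-1}G=I-(\omega-\alpha)W^{-1}$ in (1). Decompose $x\in\mathbb R^S$ as $x_0+x_1$, where $x_0$ is its orthogonal projection onto $\mathbb R^S\cap\ker K_0$. Since $Yx_0=x_0/t$, the choice $x'=tx_0+x_1$ gives

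$$
\|x-Yx'\|_W^2=(\omega-\alpha)^2x_1^\top W^{-1}x_1\le\omega\|x_1\|^2.
$$

Lemma 5 gives $\|x\|_W^2\ge\sigma_0\|x_1\|^2$. Thus $s_S^2\le\omega/\sigma_0$. This is at most $\delta^2$, and also at most $4n/(\sigma_0\kappa)\le512N^7/\kappa$.

For part 2, take $C=E_Z^\top K$ for any set $Z$ containing $*$. The ellipsoid consists of the vectors

$$
y=\Phi^\top w+\sqrt\omega\,\xi,\qquad \|w\|^2+\|\xi\|^2\le1.
$$

Put $\Sigma=\Phi_S\Phi_S^\top$ and $\hat w_\nu=(\Sigma+\nu I)^{-1}\Phi_Sy_S$ for $\nu>0$.

The inequalities $W\preceq tG$ and $G\succeq\alpha I$ bound both $\|\lambda G^{-1}y\|^2$ and $\|\lambda G_{SS}^{-1}y_S\|^2$ by $\lambda^2t/\alpha\le\omega$. Hence the reference $E_Z^\top(y-\lambda G^{-1}y)$ is within $2\sqrt\omega$ of $\Phi_Z^\top w$, and the refit is within $\sqrt\omega$ of $\Phi_Z^\top\hat w_\alpha$.

Let $R_\nu$ be the worst-case value of $\|\Phi_Z^\top(w-\hat w_\nu)\|$. Using $\Phi_Z^\top\hat w_\omega$ as a competing decoder gives

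$$
\mathcal R(C,S)\ge R_\alpha-3\sqrt\omega,\qquad
\mathfrak r(C,S)\le R_\omega+2\sqrt\omega.
\tag{15}
$$

Since $w-\hat w_\nu=(\Sigma+\nu I)^{-1}(\nu w-\sqrt\omega\,\Phi_S\xi_S)$,

$$
R_\nu^2=\|\Phi_Z^\top f_\nu(\Sigma)\Phi_Z\|,\qquad
f_\nu(\sigma)=\frac{\nu^2+\omega\sigma}{(\sigma+\nu)^2}.
$$

By Lemma 5, the columns of $\Phi_Z$ lie in the range of $\Sigma$, and $m_1=\|\Phi_Z^\top\psi_1\|^2\ge\sigma_0$. At every positive eigenvalue other than $\sigma_1$, one has $f_\omega\le\omega/\sigma_0$. The choice of $\alpha$ now gives

$$
R_\alpha^2\ge(1-\delta/4)\,\frac{m_1(1+t)}4,\qquad
R_\omega^2\le\frac1{1-\delta/4}\,\frac{m_1t}{1+t}+\frac{3n\omega}{\sigma_0}.
$$

Put $\rho=\sqrt{n\omega}/\sigma_0$, so that $\rho\le\delta/16$ by (14). Both $m_1(1+t)/4$ and $m_1t/(1+t)$ are at least $\sigma_0/2$, and $\sigma_0\le2^{-11}$. Thus (15) yields

$$
\mathcal R(C,S)\ge\sqrt{\frac{m_1(1+t)}4}\Bigl(1-\frac\delta4-\rho\Bigr),\qquad
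\mathfrak r(C,S)\le\sqrt{\frac{m_1t}{1+t}}\Bigl(1+\frac\delta4+3\rho\Bigr).
$$

The ratio of the two parenthesized factors is at least $1-\delta/2-4\rho\ge1-\delta$. Finally, $\mathfrak r(C,S)>0$ follows from $\mathcal R(C,S)>0$ and (13). ∎

**Corollary 7 (Hardness under ridge misspecification).** *Unless* P = NP, *none of the following is possible in polynomial time, even for $W=K+\mu I$.*

1. *Computing a certificate with loss $c\sqrt\kappa/(1+\ln\kappa)^\eta$, for any constants $c,\eta>0$.*
2. *Distinguishing $\iota\le1+\delta$ from $\iota\ge(1-\delta)(1+t)/(2\sqrt t)$ among instances with $G\preceq W\preceq tG$, for any fixed rational $t>1$ and sufficiently small fixed $\delta>0$.*
3. *Approximating $\iota$ within a factor $2^{n^k}$, for any fixed positive integer $k$, on instances with $\kappa$ polynomial in $n$.*

*Proof.* For part 1, take $t=2$ and $\delta=2^{-7-N^k}$ with $k=\lceil4/\eta\rceil$. A Hamiltonian path gives $\iota\ge(1-2^{-7})\cdot3/\sqrt8$, and hence $s\ge0.3$. Without such a path, Theorem 6 and $\ln\kappa\ge N^k$ bound the certificate by $23c/\sqrt N$. This separates the cases for large $N$.

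Part 2 follows from Theorem 6 because $(1-\delta^2)^{-1/2}\le1+\delta$ for $\delta\le1/2$.

For part 3, take $\delta=1/2$ and $t=2^{4n^k+8}$. Then $\iota\le3/2$ without a Hamiltonian path, and $\iota\ge2^{2n^k+2}$ with one. ∎

*Exactly one bad subset.* Apply Theorem 6 to the path $0\to1\to\cdots\to N$ itself, so that $n=N+2$. The only proper subset containing a Hamiltonian set is $[n]\setminus\{*\}$. Its inflation becomes arbitrarily large as $t$ grows, while each of the other $2^n-1$ subsets has inefficiency at most $\delta$. Thus, for every $n\ge4$, near-minimaxity at all queries on all other subsets places no bound on the remaining one. This example needs no complexity assumption.

## 7 Implications and Limitations

Exact and approximate minimaxity of refitting behave differently. The first is decided by local tests. For the second, the best polynomial-time loss is $\kappa^{1/2+o(1)}$ unless P = NP, and one matrix norm achieves it. Signs, tests on larger subsets and convex relaxations cannot lower the exponent in polynomial time, because the hardness results already grant full knowledge of $K$, $\lambda$ and $W$.

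Both reductions send negative instances of an NP-hard problem to nearly minimax refits. Unless NP = coNP, the lower bounds therefore also apply to certificates of polynomial length that are found by unlimited search and verified in polynomial time.

A factor $\ln\kappa$ remains between Theorems 2 and 4 at fixed $\kappa$, and a loss $o(\sqrt\kappa)$ is not excluded in general. The constants in Theorem 4 are not optimized and give a gap only for very large $\kappa$. The hard kernels are constructed, so better certificates may exist for particular kernel families. The lower inequality in Theorem 2 concerns the worst query, and a deployed query can have much smaller inflation.
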